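# Recovery thresholds for a model of multi-modal learning: a short cavity proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keup and Zdeborová derived the algorithmic and information-theoretic limits for recovering two correlated rank-one spikes from two noisy matrices. The known rigorous routes to such results use general theorems for Gaussian noise, followed by separate universality theorems for other channels. We prove the state evolution of their approximate message passing (AMP) algorithm, its recovery threshold and the Bethe free energy formula directly, for general priors and channels. The state evolution follows from one estimate on the effect of deleting two rows or columns. The free energy follows from one maximum that stays constant as rows are added.

## 1 Introduction

Two data sets measured on the same samples can reveal a signal that is invisible in either alone. Keup and Zdeborová [1] quantified this effect in a spiked matrix model. Their main result describes the performance limits through a low-dimensional recursion, the state evolution. Its stability at zero gives the threshold of AMP, and its fixed point of lowest Bethe free energy gives the Bayes-optimal performance.

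The derivation in [1] is heuristic. A proof has to answer two questions:

- Why are the fields of AMP Gaussian, when the same non-Gaussian data are reused at every step?
- Why does the posterior select the fixed point of lowest free energy?

We answer both by removing rows and columns from the data.

### 1.1 Spiked multi-modal model

Let $z\in\{X,Y\}$ label the view, and let $d\to\infty$ with $n_z=d/\alpha_z+O(1)$. Draw $w^z_i\sim P^z_w$ for $i\le n_z$ and $v_j=(v^X_j,v^Y_j)\sim P_v$ for $j\le d$, all independently. Given these signals, the entries $y^z_{ij}$ are independent, with densities $e^{g_z(y,\theta)}$ at
$$\theta=\theta^z_{ij}=\lambda_z w^z_iv^z_j/\sqrt{n_z},\qquad\lambda_z>0 .$$
The regularity conditions are implicit in [1]. We make them precise as follows.

**(P)** The priors are centered and have all moments. The variances $\sigma^2_{w^z},\sigma^2_{v^z}$ are positive. The covariance matrix $\Sigma$ of $P_v$ has an arbitrary correlation coefficient $\hat c_v\in[-1,1]$.

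**(C)** The channel expansion of [1] holds in mean square. That is, in each view, with $\mathbb E_\theta$ the expectation over the channel,
$$\ell_\theta:=e^{g_z(\cdot,\theta)-g_z(\cdot,0)}=1+\theta S+\tfrac12\theta^2R+o(\theta^2)\quad\text{in }L^2(\mathbb E_0).$$
The functions $S=S^z$ and $R=R^z$ have all moments under $\mathbb E_0$, and $1/\Delta_z:=\mathbb E_0S^2>0$.

This includes Gaussian and sparse priors, and Gaussian, Cauchy and Bernoulli channels. Put $\gamma_z=\lambda_z^2/\Delta_z$.

In the proofs we fix a small $\theta_0>0$ and redefine $\ell_\theta=1$ for $|\theta|>\theta_0$. By (P), this changes the joint law of signal and data by $o(1)$ in total variation. The same then holds with a posterior sample adjoined, and the likelihood of the data changes by a factor tending to one in probability. None of our conclusions is affected. Now, for all $\theta$,
$$\|\ell_\theta-1\|_{L^2(\mathbb E_0)}\le C\min(|\theta|,1),\qquad\|\ell_\theta-1-\theta S\|_{L^2(\mathbb E_0)}\le C\theta^2.\tag{1}$$
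Integrating (C) gives $\mathbb E_0S=\mathbb E_0R=0$. By Cauchy–Schwarz, every moment of $S$ and $R$ is bounded uniformly in $\theta$, and
$$\mathbb E_\theta S=\theta/\Delta_z+O(\theta^2),\qquad\mathbb E_\theta S^2=1/\Delta_z+O(|\theta|),\qquad\mathbb E_\theta R=O(|\theta|).\tag{2}$$

### 1.2 Related work

The algorithm of [1] extends the single-view algorithm of [2]. For Gaussian noise, its state evolution and stability criterion can be obtained from Rossetti and Reeves [3]. They build on a general theorem for non-separable AMP, of the kind proved by Gaussian conditioning [4, 5, 6]. Other noise requires a universality argument, based on tree expansions, interpolation or tensor networks [7, 8, 9]. The single-view score matrix is treated in [10].

The work closest to our Section 2 is that of Chen and Tang [11]. The self-avoiding iteration (8) is theirs. So are its first-difference bound and its law of large numbers, for Gaussian matrices and bounded nonlinearities. Their comparison with AMP, which they identify as their most delicate step, takes two sections of derivative estimates and removal of loops. We replace that step by a second-difference bound and one covariance computation, without seeking their sharp rate. Another leave-one-out method for Gaussian matrices is given in [12].

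For Gaussian noise, the single-view free energy was found by Miolane [13], using Guerra's interpolation for one bound and the Aizenman–Sims–Starr scheme for the other. Multi-view models are covered by Reeves [14], through adaptive interpolation [15], and by Chen, Mourrat and Xia [16], through viscosity solutions. The short proof in [17] concerns the symmetric model. Other channels again require a separate comparison [18].

Our Appendix C borrows three ideas from this literature:

- the cavity increment, as in [13];
- reading the overlap off an increment of the log-likelihood, as in [14];
- the Hopf–Lax penalty and Mourrat's observation that overlaps concentrate where a smooth function touches the free energy from above (see [19]).

Other algorithms reach the same threshold with no initial overlap, by counting decorated subgraphs [20] or by spectral methods [21]. See [22] for the Wigner analogue. These works do not establish the state evolution considered here.

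### 1.3 Main contributions

We prove the main result of [1] in three parts.

- **State evolution** (Theorem 1), for the iteration as written in [1], including its site-dependent coefficients. The proof uses no Gaussian conditioning, diagrams or polynomial approximation.
- **The algorithmic threshold** (Theorem 2).
- **The Bethe free energy and the information-theoretic threshold** (Theorem 3). One argument gives both bounds, with no differential equation and no reduction to Gaussian noise.

We quote only standard tools of probability and convexity, and a bound on the norm of a random matrix. A reader interested only in the algorithmic threshold can skip Section 3.3 and Appendix C.

## 2 Methods: Approximate message passing and state evolution

### 2.1 AMP

Consider the graph with three classes of vertices: rows of $X$, rows of $Y$, and columns. Its edges are the matrix entries. Each vertex $a$ carries a signal $x_a\in\mathbb R^2$, equal to $(w^X_i,0)$, $(0,w^Y_i)$ or $v_j$, with prior $P_a$. Let $D_z$ be the projection on coordinate $z$. For an edge $ij$ of view $z$ put
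$$A_{ij}=A_{ji}=\frac{\lambda_z}{\sqrt{n_z}}S^z(y^z_{ij})D_z,\qquad B_{ij}=B_{ji}=\frac{\lambda_z^2}{n_z}R^z(y^z_{ij})D_z ,$$
and put $A_{ab}=B_{ab}=0$ for non-edges.

For diagonal $K$, define
$$\mathcal Z_a(K,J)=\int P_a(\mathrm dx)\,e^{J\cdot x-x^TKx/2},\qquad f_a=\nabla_J\log\mathcal Z_a,\qquad f'_a=\nabla_J^2\log\mathcal Z_a .$$
Thus $f_a$ and $f_a'$ are the mean and covariance of the tilted prior. At a row only one coordinate is present, and we identify these quantities with scalars.

Rows are updated at even half-steps $s$ and columns at odd ones. Algorithm 1 of [1] reads
$$J_a^{s+1}=\sum_bA_{ab}\hat x_b^s-\Big(\sum_bA_{ab}\hat\sigma_b^sA_{ab}\Big)\hat x_a^{s-1},\tag{3}$$
$$K_a^{s+1}=\sum_b\operatorname{diag}\big[(A_{ab}^2-B_{ab})\,\hat x_b^s(\hat x_b^s)^T-B_{ab}\hat\sigma_b^s\big],\tag{4}$$
with $\hat x_a^s=f_a(K_a^s,J_a^s)$ and $\hat\sigma_a^s=f'_a(K_a^s,J_a^s)$ for $s\ge1$. The estimates after $t$ iterations are $\hat v^t=\hat x^{2t-1}$ and $\hat w^t=\hat x^{2t}$.

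We start from $\hat x^{-1}=0$. The pairs $(\hat w^{z,0}_i,\hat\sigma_i^{z,0})$ are generated from $w^z_i$ by a fixed rule in each view, using independent randomness. They have all moments and satisfy
$$\mathbb E[\hat w_i^{z,0}w_i^z]=\mathbb E[(\hat w_i^{z,0})^2]=M_w^{z,0}>0 .$$
Examples are the informed start and the posterior mean given arbitrarily weak side information.

### 2.2 State evolution

Let $x$ be drawn from a prior and let $J=Kx+\sqrt K\xi$, with $\xi$ standard Gaussian. The tilted prior is then the law of $x$ given $J$. Define
$$\psi(K)=\mathbb E\log\mathcal Z(K,J),\qquad m^z(K)=\mathbb E[f^z(K,J)^2]=\mathbb E[f^z(K,J)\,x^z].$$
The standard computation in Appendix A shows that these functions are $C^1$ on $K\ge0$, with
$$\frac{\partial\psi}{\partial K_z}=\frac{m^z}2,\qquad\frac{\partial m^z}{\partial K_{z'}}=\mathbb E\big[\operatorname{Cov}(x^z,x^{z'}\mid J)^2\big].\tag{5}$$
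Write $\psi_v,m^z_v$ for the prior $P_v$, and $\psi^z_w,m^z_w$ for $P^z_w$. The state evolution is
$$M_v^{z,t}=m^z_v\big(\gamma_XM_w^{X,t-1},\gamma_YM_w^{Y,t-1}\big),\qquad M_w^{z,t}=m^z_w\big(\alpha_z\gamma_zM_v^{z,t}\big).\tag{6}$$
Let $\bar K_a^s$ be the argument in (6) that belongs to vertex $a$ at half-step $s$. It is positive by (5).

**Theorem 1.** *Fix $t\ge1$. With probability tending to one, the first $t$ iterations of AMP are well defined. In probability,*
$$\frac{\hat w^{z,t}\cdot w^z}{n_z},\ \frac{|\hat w^{z,t}|^2}{n_z}\longrightarrow M_w^{z,t},\qquad\frac{\hat v^{z,t}\cdot v^z}{d},\ \frac{|\hat v^{z,t}|^2}{d}\longrightarrow M_v^{z,t}.$$

For sign-symmetric priors, negating the initial means negates all later means. This gives the negative branch discussed in [1].

**Notation for the proof.** Write $U=\mathcal O(\delta)$ if $\|U\|_p\le C_p\delta$ for every $p<\infty$, uniformly in the vertex indices. Write $U\approx0$ if for every $p$ we have $\|U\|_p=O(d^{-\kappa})$ for some $\kappa>0$. If $U=\mathcal O(1)$, Hölder's inequality shows that $p=2$ suffices. Call a smooth function *tame* if it and all its derivatives grow at most polynomially. By Appendix A, $f_a(\bar K^s_a,\cdot)$ is tame.

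Let $\mathcal X$ denote the signals and initial values, and let $\bar A=\mathbb E[A\mid\mathcal X]$. We have $A_{ab}=\mathcal O(d^{-1/2})$ and $B_{ab}=\mathcal O(d^{-1})$. By (2), on an edge of view $z$ and up to errors $\mathcal O(d^{-3/2})$,
$$\bar A_{ab}=\frac{\gamma_z}{n_z}x_a^zx_b^zD_z,\qquad\mathbb E[A_{ab}^2\mid\mathcal X]=\frac{\gamma_z}{n_z}D_z,\qquad\mathbb E[B_{ab}\mid\mathcal X]=0.\tag{7}$$

We use two elementary rules.

**Sum rule.** *If $U_b=\mathcal O(\delta)$ are functions of $\mathcal X$ and of the edges not at $a$, then $\sum_bA_{ab}U_b=\mathcal O(\delta)$.*

The means $\bar A_{ab}=\mathcal O(1/d)$ contribute $\mathcal O(\delta)$. For the rest, use the Marcinkiewicz–Zygmund inequality $\|\sum\zeta_b\|_p^2\le C_p\sum\|\zeta_b\|_p^2$. It holds for $p\ge2$ when the $\zeta_b$ are conditionally independent and conditionally centered.

**Averaging rule.** *Suppose $\zeta_b=\mathcal O(1)$ and $\mathbb E[\zeta_b\mid\mathcal F_b]=0$. If, for every $c\ne b$, the variable $\zeta_b$ is within $\mathcal O(d^{-1/2})$ of an $\mathcal F_c$-measurable variable, then $d^{-1}\sum_b\zeta_b\approx0$.*

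Indeed, that variable is orthogonal to $\zeta_c$, so $\mathbb E[\zeta_b\cdot\zeta_c]=O(d^{-1/2})$.

### 2.3 The cavity iteration

To delete an edge means to set its matrix $A_{ab}$ to zero. Let $U^{(c)}$ be the quantity $U$ recomputed with all edges at $c$ deleted, and put $\partial_cU=U-U^{(c)}$. These operations commute. Following [11], define
$$h_a^{s+1}=\sum_bA_{ab}(\mu_b^s)^{(a)},\qquad\mu_a^s=f_a(\bar K_a^s,h_a^s),\qquad\sigma_a^s=f'_a(\bar K_a^s,h_a^s),\tag{8}$$
with the same initial values $\mu^{-1},\mu^0,\sigma^0$ as AMP. By construction, the edges at $a$ do not enter the estimates that they multiply.

**Lemma 1 (deletion).** *Let $s\ge1$, let $\varphi$ be tame, and put $U=\varphi(x_a,h^s_a)$. For distinct vertices $a,c,e$,*
$$U=\mathcal O(1),\qquad\partial_cU=\mathcal O(d^{-1/2}),\qquad\partial_c\partial_eU=\mathcal O(d^{-1}).$$
*The bounds hold uniformly after any fixed set of edges has been deleted.*

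*Proof.* The three bounds are trivial for $\mu^0$. Assume them for $\mu=\mu^s$, and let $h=h_a^{s+1}$. Then
$$\partial_ch=A_{ac}\mu_c^{(a)}+\sum_{b\ne c}A_{ab}\,\partial_c\mu_b^{(a)},$$
$$\partial_c\partial_eh=A_{ac}\,\partial_e\mu_c^{(a)}+A_{ae}\,\partial_c\mu_e^{(a)}+\sum_{b\ne c,e}A_{ab}\,\partial_c\partial_e\mu_b^{(a)}.$$
The sum rule gives the three bounds for $h$. Taylor's formula gives
$$|\partial_c\varphi|\le\mathcal O(1)\,|\partial_ch|,\qquad|\partial_c\partial_e\varphi|\le\mathcal O(1)\big(|\partial_c\partial_eh|+|\partial_ch^{(e)}|\,|\partial_eh^{(c)}|\big).$$
So the bounds hold for $\varphi(x_a,h)$, and in particular for $\mu_a^{s+1}$. ∎

**Lemma 2 (Gaussian fields).** *Let $\mathcal V$ be a class updated at half-step $s\ge1$. Let $x$ have its prior, and let $\bar K$ be its value of $\bar K_a^s$. For tame $\varphi$,*
$$\frac1{|\mathcal V|}\sum_{a\in\mathcal V}\varphi(x_a,h_a^s)\approx\mathbb E\,\varphi\big(x,\bar Kx+\sqrt{\bar K}\xi\big).$$

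*Proof.* We prove the claim at half-step $s+1$. The overlaps and self-overlaps of $\mu=\mu^s$ are $\approx$ their state evolution values, by induction or, for $s=0$, by independence.

Let $\mathcal F_a$ contain all variables except those of the vertex $a$ and of its edges. Given $\mathcal F_a$ and $x_a$, the field $h_a^{s+1}$ is a sum of independent vectors and has diagonal covariance. By (7) and Lemma 1, the mean and variance of its coordinate $z$ are, up to $\mathcal O(d^{-1/2})$,
$$x_a^z\,\frac{\gamma_z}{n_z}\sum_bx_b^z\mu_b^z\approx\bar K_zx_a^z,\qquad\tilde K_z:=\frac{\gamma_z}{n_z}\sum_b(\mu_b^z)^2\approx\bar K_z.\tag{9}$$
Here $b$ runs over the neighbors of $a$ in view $z$.

Following Lindeberg, replace the summands one at a time by Gaussians with the same conditional mean and covariance. The partial sums are $\mathcal O(1)$, so by third-order Taylor expansion each replacement costs $\mathcal O(d^{-3/2})$. Since $x_a$ is independent of $\mathcal F_a$, the variable $\varphi_a=\varphi(x_a,h_a^{s+1})$ satisfies
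$$\mathbb E[\varphi_a\mid\mathcal F_a]\approx\mathbb E\,\varphi\big(x,\bar Kx+\sqrt{\bar K}\xi\big).$$

Finally, $\zeta_a=\varphi_a-\mathbb E[\varphi_a\mid\mathcal F_a]$ is within $\mathcal O(d^{-1/2})$ of $\varphi_a^{(c)}-\mathbb E[\varphi_a^{(c)}\mid\mathcal F_a]$, which is $\mathcal F_c$-measurable. The averaging rule completes the proof. ∎

### 2.4 The Onsager term

The next lemma shows that the cavity iteration nearly solves the AMP equations. This is where the second difference is used.

**Lemma 3.** *Let $\Omega_a=\sum_bA_{ab}\sigma_b^sA_{ab}$. Then*
$$r_a:=\sum_bA_{ab}\mu_b^s-\Omega_a\mu_a^{s-1}-h_a^{s+1}\approx0 .$$
*The right side of (4), evaluated at $(\mu^s,\sigma^s)$, equals $\tilde K+\mathcal O(d^{-1/2})$, with $\tilde K$ as in (9).*

*Proof.* For $s=0$ we have $r_a=0$. For $s\ge1$, let $\mu_{b\to a}$ be $\mu_b^s$ recomputed with the single edge $ab$ deleted. This deletion subtracts exactly $A_{ab}(\mu_a^{s-1})^{(b)}$ from $h_b^s$. By Taylor's formula and Lemma 1,
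$$\mu_b^s=\mu_{b\to a}+\sigma_b^sA_{ab}\mu_a^{s-1}+\mathcal O(1/d).$$
Multiply by $A_{ab}$ and sum over $b$. Since $(\mu_{b\to a})^{(a)}=(\mu_b^s)^{(a)}$, we obtain
$$r_a=\sum_bA_{ab}U_b+\mathcal O(d^{-1/2}),\qquad U_b:=\partial_a\mu_{b\to a}=\mathcal O(d^{-1/2}).$$
The means $\bar A_{ab}$ contribute $\mathcal O(d^{-1/2})$ to this sum.

Put $\zeta_b=d\,(A_{ab}-\bar A_{ab})U_b=\mathcal O(1)$, and let $\mathcal F_b$ contain everything except the entry on the edge $ab$. Since $U_b$ does not involve that entry, $\mathbb E[\zeta_b\mid\mathcal F_b]=0$. Replacing $U_b$ by $U_b^{(c)}$ makes $\zeta_b$ measurable with respect to $\mathcal F_c$, and changes it by
$$d\,(A_{ab}-\bar A_{ab})\,\partial_c\partial_a\mu_{b\to a}=\mathcal O(d^{-1/2}).$$
The averaging rule gives $r_a\approx0$.

In (4), first delete $a$ from $\mu_b$ and $\sigma_b$. Then replace $A_{ab}^2$ and $B_{ab}$ by the values (7), and finally restore $a$. Each step costs $\mathcal O(d^{-1/2})$, by Lemma 1 or by the Marcinkiewicz–Zygmund inequality. ∎

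Small errors stay small over finitely many iterations, so $d^{-1}\sum_a|\hat x_a^s-\mu_a^s|^2\to0$ in probability. Appendix B verifies this. Theorem 1 then follows from Lemma 2 and Cauchy–Schwarz.

## 3 Results: Recovery thresholds

### 3.1 Terminology

As in [1], the *algorithmic threshold* is located by the stability of zero overlap. Above it, AMP amplifies an arbitrarily small initial overlap to a level bounded below independently of the start. The limit $d\to\infty$ is taken before $t\to\infty$. We make no claim about runs started at overlap $d^{-1/2}$, about the spectral methods tested numerically in [1], or about the conjecture that no efficient algorithm beats AMP.

The *information-theoretic threshold* is where a posterior sample $(w',v')$ begins to correlate with the signal. We measure this by the sign-invariant overlap
$$O_z=\mathbb E\Big[\frac{w^z\cdot w'^z}{n_z}\,\frac{v^z\cdot v'^z}{d}\Big]=\mathbb E\big[\mathbb E[w_1^zv_1^z\mid\text{data}]^2\big].$$
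The minimum mean squared error per entry of $w^z(v^z)^T$ is $\sigma_{w^z}^2\sigma_{v^z}^2-O_z$.

### 3.2 Algorithmic recovery threshold

Define $\tilde\lambda_z=\alpha_z\lambda_z^4\sigma_{v^z}^4\sigma_{w^z}^4/\Delta_z^2$ and
$$\eta_+=\frac12\Big(\tilde\lambda_X+\tilde\lambda_Y+\sqrt{\tilde\lambda_X^2-2(1-2\hat c_v^4)\tilde\lambda_X\tilde\lambda_Y+\tilde\lambda_Y^2}\Big).$$

**Theorem 2.** *The algorithmic threshold is $\eta_+=1$. More precisely, the limiting overlaps in Theorem 1 behave as follows.*

1. *If $\eta_+<1$ and $M_w^0$ is small enough, all overlaps tend to zero geometrically in $t$.*
2. *If $\eta_+>1$, there are $\delta>0$ and a view $z$ such that, for every positive $M_w^0$, both $M_w^{z,t}$ and $M_v^{z,t}$ exceed $\delta$ for all large $t$. If $\hat c_v\ne0$, this holds in both views.*

*Proof.* Write (6) as $M_w^t=G(M_w^{t-1})$. The priors are centered, so $G(0)=0$. By (5), $G$ is $C^1$ and preserves the coordinatewise order. Its Jacobian at zero is
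$$T_{zz'}=\alpha_z\gamma_z\sigma_{w^z}^4\,\Sigma_{zz'}^2\,\gamma_{z'} .$$
This nonnegative matrix has trace $\tilde\lambda_X+\tilde\lambda_Y$ and determinant $(1-\hat c_v^4)\tilde\lambda_X\tilde\lambda_Y$. Its spectral radius is therefore $\eta_+$.

If $\eta_+<1$, the positive vector $u=\sum_{k\ge0}T^k\mathbf 1$ satisfies $Tu=u-\mathbf 1$. Hence there are $\beta<1$ and $r_0>0$ with $G(ru)\le\beta ru$ for $0\le r\le r_0$. By monotonicity, $M_w^0\le r_0u$ implies $M_w^t\le\beta^tr_0u$.

If $\eta_+>1$, let $u\ge0$ be a Perron eigenvector. It is strictly positive when $\hat c_v\neq0$. There are $\beta>1$ and $r_0>0$ with $G(ru)\ge\beta ru$ for $0\le r\le r_0$. Any positive start dominates $ru$ for some $r>0$, so $M_w^t\ge\min(\beta^tr,r_0)\,u$.

In both cases the claim for $M_v^t$ follows from (5) and (6). ∎

The threshold condition becomes $\max_z\tilde\lambda_z=1$ for uncorrelated views and $\tilde\lambda_X+\tilde\lambda_Y=1$ for perfectly correlated ones. For equal strengths it is $\tilde\lambda=1/(1+\hat c_v^2)$.

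### 3.3 Information-theoretic recovery threshold

Let $Z$ be the likelihood ratio of the data with respect to pure noise. Up to a factor that does not involve the signal, it is the normalization of the posterior. The Bayes-optimal Bethe free energy of [1], normalized so that $\Phi(0)=0$, is
$$\Phi(M)=\sum_z\Big[\frac{\gamma_z}2M_w^zM_v^z-\frac1{\alpha_z}\psi_w^z(\alpha_z\gamma_zM_v^z)\Big]-\psi_v(\gamma_XM_w^X,\gamma_YM_w^Y).$$
Let $\Phi_*$ be its minimum over the fixed points of (6).

**Theorem 3.** *In probability, $-d^{-1}\log Z\to\Phi_*$. If the minimizing fixed point $M$ is unique, then $O_z\to M_w^zM_v^z$. In particular, $O_X+O_Y\to0$ if zero is the unique minimizer. If zero is not a minimizer, then $\liminf(O_X+O_Y)>0$.*

The proof is in Appendix C. We reveal the rows one at a time, and allow Gaussian side information on $v$ at a price. At the amount that maximizes the expected log-likelihood minus the price, the overlap concentrates, so the gain from one more row can be computed. The price is chosen to rise by the same amount. The maximum is therefore constant, and its first and last values are the two sides of the formula.

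## 4 Conclusions

Both recovery limits of the multi-modal model follow from comparing the data with the same data minus a row or column. In such a comparison the noise enters through one sum of conditionally independent terms. This explains why the limits depend on the channel only through its Fisher information, and why no universality theorem is needed.

The constants in Lemma 1 grow with the number of iterations. Controlling them for order $\log d$ steps would be a first step toward treating a random start by the same method.

## Appendix A. Denoising functions

Consider a prior on $\mathbb R^k$ that either has compact support, or is centered with all moments.

**Growth.** Let $K$ range over a compact convex set of positive diagonal matrices. The $p$-th absolute moment of the tilted prior is then at most $C_p(1+|J|)^p$. For compact support this is trivial. For a centered prior, Jensen's inequality gives $\mathcal Z\ge e^{-\mathbb E[x^TKx]/2}$, and the exponent $J\cdot x-x^TKx/2$ is nonpositive for $|x|\ge C|J|$. Splitting the integral at that radius gives the bound.

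All derivatives of $f$ in $(K,J)$ are polynomials in tilted moments, so they grow polynomially in $J$. Use this when $|J'-J|\le1$, and the moment bound otherwise. With $u=|K'-K|+|J'-J|$, we get
$$\begin{aligned}|f(K',J')-f(K,J)|&\le C(1+|J|)^C\,u,\\|f'(K',J')-f'(K,J)|&\le C(1+|J|)^C\,(u+u^2).\end{aligned}\tag{10}$$

**Proof of (5).** For positive $K$, Gaussian integration by parts and $\mathbb E[x\mid J]=f$ give
$$\frac{\partial}{\partial K_j}\mathbb E\,\varphi(K,J)=\mathbb E\,\mathcal L_j\varphi,\qquad\mathcal L_j=\partial_{K_j}+f^j\partial_{J_j}+\tfrac12\partial_{J_j}^2 .$$
Direct differentiation shows that $\mathcal L_j\log\mathcal Z=(f^j)^2/2$. Differentiating this identity in $J_i$ gives $\mathcal L_jf^i=0$. Hence $\mathcal L_j(f^i)^2=(\partial_{J_j}f^i)^2$, which proves (5) for positive $K$.

To reach the boundary, note that the exponent in $\mathcal Z(K,J)$ is at most $|\sqrt Kx+\xi|^2/2$. By dominated convergence, $\log\mathcal Z$ and the tilted moments are continuous in $K\ge0$ for each $(x,\xi)$. They are also locally bounded in every $L^p$. For $\log\mathcal Z$ this follows from the same bound and Jensen's inequality, and the tilted moments are conditional moments of $x$. Thus $\psi$, $m^z$ and the right sides of (5) are continuous on $K\ge0$, and (5) extends there.

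## Appendix B. From the cavity iteration to AMP

Call a nonnegative variable *small* if, for some $\kappa>0$, it is at most $d^{-\kappa}$ with probability tending to one. Call it *moderate* if, for every $\epsilon>0$, it is at most $d^\epsilon$ with probability tending to one. A moderate variable times a small one is small. By Markov's inequality, the maximum of polynomially many $\mathcal O(1)$ variables is moderate.

The operator norm of $A$ is moderate. Indeed, $\bar A$ has Frobenius norm $\mathcal O(1)$. For $A-\bar A$, apply Latała's theorem [23] to each view, conditionally on $\mathcal X$. It states that a matrix $N$ with independent centered entries satisfies
$$\mathbb E\|N\|\le C\Big[\max_i\Big(\sum_j\mathbb EN_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EN_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EN_{ij}^4\Big)^{1/4}\Big],$$
and here the right side is bounded.

We show by induction that
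$$e_s=\frac1d\sum_a\big(|\hat x_a^s-\mu_a^s|^2+|\hat\sigma_a^s-\sigma_a^s|\big)$$
is small. It vanishes initially. Suppose it is small up to half-step $s$, and let $\hat\Omega_a$ be the Onsager coefficient in (3).

The variables $d\max_{ab}(|A_{ab}|^2+|B_{ab}|)$ and $\max_b|\mu_b^s|$ are moderate. Replacing $(\hat x^s,\hat\sigma^s)$ by $(\mu^s,\sigma^s)$ therefore changes $\hat\Omega_a$ and (4) by at most a moderate multiple of $e_s+\sqrt{e_s}$, uniformly in $a$. The matrix $\tilde K$ depends only on the class of $a$, so Lemma 3 and (9) show that
$$\max_a|\hat\Omega_a-\Omega_a|\quad\text{and}\quad\max_a|K_a^{s+1}-\bar K_a^{s+1}|$$
are small. In particular, all $K_a^{s+1}$ are positive with probability tending to one, and the next update is defined.

Moreover,
$$J_a^{s+1}-h_a^{s+1}=[A(\hat x^s-\mu^s)]_a-\hat\Omega_a(\hat x_a^{s-1}-\mu_a^{s-1})-(\hat\Omega_a-\Omega_a)\mu_a^{s-1}+r_a .$$
Each term has small mean square over $a$, the last by Lemma 3. Since $\max_a|h_a^{s+1}|$ is moderate, (10) shows that $e_{s+1}$ is small. This completes the proof of Theorem 1. ∎

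## Appendix C. Bethe free energy

The only channel property used here is (1). If $W$ is a likelihood ratio, possibly conditional, of the true law to another law, then $W\log W\ge-1/e$ gives
$$\mathbb E|\log W|\le\mathbb E\log W+1.\tag{11}$$

### C.1 The price of side information

Fix $\rho>\max_z\mathbb E(v^z)^2$, and put $H_z(q)=\psi_w^z(\alpha_z\gamma_zq)/\alpha_z$. By (5), $H_z$ is increasing and strongly convex on $[0,\rho]$, with $H_z(0)=0$. For $K\in[0,\infty)^2$ and $\tau\in(0,\infty)^2$, define
$$\Pi_\tau(K)=\sum_z\max_{0\le q\le\rho}\big[K_zq/2-\tau_zH_z(q)\big].$$
The maximizer $q_z$ is unique and vanishes when $K_z=0$. It is Lipschitz in $(K,\tau)$ while $\tau$ stays away from zero. Also $\partial_{K_z}\Pi=q_z/2$ and $\partial_{\tau_z}\Pi=-H_z(q_z)$. Put
$$F_*=\max_{K\ge0}\big[\psi_v(K)-\Pi_{(1,1)}(K)\big].$$
The maximum is attained, because $\Pi$ eventually has slope $\rho/2$ in each coordinate.

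For centered priors, $F_*=-\Phi_*$. To see this, take a fixed point $M$ and put $K_z=\gamma_zM_w^z$. Then $K_z/2=H_z'(M_v^z)$, so $q=M_v$ and the bracket equals $-\Phi(M)$.

Conversely, a maximizer $K$ satisfies $m_v^z(K)=q_z$. This holds also when $K_z=0$, since then $0\le m_v^z\le q_z=0$. Thus $q_z<\rho$, and together with $H_z'(0)=0$ this gives $K_z/2=H_z'(q_z)$. So $M_v=q$, $M_w^z=K_z/\gamma_z$ is a fixed point.

### C.2 Adding the rows

In this subsection the priors have compact support and need not be centered.

Observe the first $k$ of the $n=n_X+n_Y$ rows, together with side information $J_j=Kv_j+\sqrt K\xi_j$ for each column. Let $Z_k(K)$ be the likelihood ratio with respect to pure noise, let $\langle\cdot\rangle$ be the posterior average, and put $F_k=d^{-1}\mathbb E\log Z_k$. Then $F_0=\psi_v$ and $Z_n(0)=Z$. Applying (5) in dimension $2d$ to the posterior given the rows shows that $F_k$ is convex in each $K_z$, with
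$$\partial_{K_z}F_k=\frac1{2d}\mathbb E|\langle v^z\rangle|^2\le\frac12\mathbb E(v_1^z)^2.\tag{12}$$

For a row $y$ of view $z$, put $\Lambda(w,u)=\prod_j\ell_{\lambda_zwu_j/\sqrt{n_z}}(y_j)$. For bounded signals, (1) gives $\mathbb E_0\ell_\theta\ell_{\theta'}=1+\theta\theta'/\Delta_z+O(d^{-3/2})$. Therefore
$$\mathbb E_0[\Lambda(w,u)\Lambda(w',u')]=\exp(\alpha_z\gamma_zww'\,u\cdot u'/d)+O(d^{-1/2}).\tag{13}$$
Adding a row multiplies $Z_k$ by an average $W$ of such products, so $\mathbb E_0W^2\le C$. Consequently
$$0\le F_{k+1}-F_k\le C/d,\qquad\mathbb E\log^2W=\mathbb E\,\mathbb E_0[W\log^2W]\le C.$$
For bounded $K$, the same second-moment bound holds when a column is added with its side information.

The Efron–Stein inequality states that $\operatorname{Var}U\le\sum_j\mathbb E(U-U_j)^2$ if $U$ is a function of independent blocks and $U_j$ omits block $j$. Columns are independent given $w$, and rows are independent given $(v,J)$. Since $w$ is independent of $(v,J)$,
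$$\operatorname{Var}\log Z_k\le\mathbb E\operatorname{Var}(\log Z_k\mid w)+\mathbb E\operatorname{Var}(\log Z_k\mid v,J)\le Cd.\tag{14}$$

Fix $\epsilon\in(0,1)$. Let $\tau_z(k)$ be $\epsilon$ plus the fraction of rows of view $z$ not yet observed, and put
$$\Gamma_k=F_k-\Pi_{\tau(k)}.$$
Then $|\Gamma_{k+1}-\Gamma_k|\le C_0/d$ everywhere. Call $K$ *good for $k$* if $\Gamma_k(K)\ge\max\Gamma_k-2C_0/d$. The maximizers of both $\Gamma_k$ and $\Gamma_{k+1}$ are good for $k$. By (12), all good points lie in a fixed bounded set. The next two lemmas hold uniformly over $k$ and good $K$, for fixed $\epsilon$.

**Lemma 4 (concentration).** *At a good point, let $\bar v$ and $V$ be the posterior mean and covariance of $v^z$, and let $Q=|\bar v|^2/d$. Then $\mathbb E\|V\|=o(d)$ and $\mathbb E|Q-q_z|=o(1)$.*

*Proof.* Let $\delta=d^{-1/4}$, and let $e_z$ be the coordinate vector. For $t=\pm\delta$ with $K_z+t\ge0$, convexity and goodness give
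$$t\,\mathbb EQ/2\le F_k(K+te_z)-F_k(K)\le tq_z/2+C\delta^2.\tag{15}$$
Hence $|\mathbb EQ-q_z|\le C\delta$. If $K_z<\delta$, the missing lower bound follows instead from $q_z\le C\delta$.

Raising $K_z$ by $\delta$ amounts to observing $U=\delta v^z+\sqrt\delta\,\xi$ with fresh noise. Its conditional likelihood ratio is $W=Z_k(K+\delta e_z)/Z_k(K)$. Let $\bar W$ be the likelihood ratio of $\mathcal N(\delta\bar v,\delta I)$ to $\mathcal N(0,\delta I)$, evaluated at $U$. Then
$$\log\bar W=\delta dQ/2+\delta\,\bar v\cdot(v^z-\bar v)+\sqrt\delta\,\bar v\cdot\xi.\tag{16}$$
By (15), the mean relative entropy of the conditional law of $U$ with respect to $\mathcal N(\delta\bar v,\delta I)$ is
$$\mathbb E\log(W/\bar W)\le Cd\delta^2.\tag{17}$$

The entropy inequality states that $\mathbb E_P\varphi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$. Apply it to these two laws with $\varphi=(u\cdot(U-\delta\bar v))^2/(4\delta)$, where $u$ is a top unit eigenvector of $V$. It gives
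$$\delta\,\mathbb E\|V\|/4\le Cd\delta^2+\log\sqrt2 ,$$
so $\mathbb E\|V\|\le Cd^{3/4}$.

The last two terms of (16) are therefore $o(\delta d)$ in $L^1$. So is $\log\bar W-\log W$, by (11) and (17), and so is $\log W-\mathbb E\log W$, by (14). Thus $Q$ is within $o(1)$ of a constant in $L^1$. Its mean is $q_z+o(1)$, which proves the claim. ∎

**Lemma 5 (one more row).** *At a good point, if row $k+1$ belongs to view $z$, then*
$$d\,(F_{k+1}-F_k)=\psi_w^z(\alpha_z\gamma_zq_z)+o(1).$$

*Proof.* It suffices to consider sequences along which $z$ is fixed and $\alpha_z\gamma_zq_z$ has a limit $K'$. The left side is $\mathbb E\,\mathbb E_0[W\log W]$, and we compare $W$ with $\bar W$, where now
$$W=\int P_w^z(\mathrm dw)\,\langle\Lambda(w,v^z)\rangle,\qquad\bar W=\int P_w^z(\mathrm dw)\,\Lambda(w,\bar v).$$
For independent posterior samples $u,u'$ of $v^z$, both $u\cdot u'$ and $u\cdot\bar v$ have posterior mean $dQ$ and variance at most $\operatorname{tr}V^2+2\bar v^TV\bar v\le Cd\|V\|$. Expanding the square and using (13) and Lemma 4 gives $\mathbb E\,\mathbb E_0(W-\bar W)^2\to0$.

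Under pure noise, $h=\lambda_zn_z^{-1/2}\sum_jS(y_j)\bar v_j$ converges in law to $\mathcal N(0,K')$, by the central limit theorem. Write $\Lambda(w,\bar v)=\prod_j(1+r_j)$. By (1), each $r_j$ is $w$ times the $j$-th term of $h$, plus a centered error of variance $O(d^{-2})$. These errors are conditionally independent. Thus, in probability,
$$\sum_jr_j-wh\to0,\qquad\sum_jr_j^2\to K'w^2,\qquad\max_j|r_j|\to0 .$$
Taking logarithms shows that $\Lambda(w,\bar v)-e^{wh-K'w^2/2}\to0$ in probability.

On each event $\{|h|\le L\}$ both terms are bounded in $L^2$, uniformly in $w$, so we may integrate over $w$. Hence $W$ converges in law to $\mathcal Z=\mathcal Z(K',\sqrt{K'}\xi)$, for the prior $P_w^z$. Since $W$ is bounded in $L^2$, the mean of $W\log W$ converges to $\mathbb E[\mathcal Z\log\mathcal Z]$. This equals $\psi_w^z(K')$, because $\mathcal Z$ is the likelihood ratio of the scalar Gaussian channel. ∎

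Adding the row lowers $\tau_z$ by $1/n_z$. The price therefore rises by
$$H_z(q_z)/n_z+O(d^{-2})=\psi_w^z(\alpha_z\gamma_zq_z)/d+O(d^{-2}),$$
which cancels the gain in Lemma 5. So $\Gamma_{k+1}-\Gamma_k=o(1/d)$ at the maximizers of both functions, and hence $\max\Gamma_{k+1}-\max\Gamma_k=o(1/d)$. Summing over $k$ gives
$$\max\Gamma_n=\max\Gamma_0+o(1).$$

At the start, $\max\Gamma_0=F_*+O(\epsilon)$. At the end, the price vanishes at $K=0$ and is at least $\rho(K_X+K_Y)/2-C\epsilon$. By (12), $\max\Gamma_n=F_n(0)+O(\epsilon)$. Letting $d\to\infty$ and then $\epsilon\to0$, and using (14), we obtain
$$d^{-1}\log Z\to F_*\quad\text{in }L^1.\tag{18}$$

### C.3 Unbounded priors

Suppose we reveal one entry, which given its $\theta$ is independent of the current information $\mathcal G$. Its conditional likelihood ratio is $1+r$, where $r(y)=\mathbb E[\ell_\theta(y)\mid\mathcal G]-1$. By (1), the conditional expected gain in log-likelihood is
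$$\mathbb E_0[(1+r)\log(1+r)-r]\le\mathbb E_0r^2\le C\,\mathbb E[\theta^2\mid\mathcal G].\tag{19}$$

Let $\mathcal I=\{a:|x_a|>L\}$. Resample the signals in $\mathcal I$ from the priors conditioned on $|x|\le L$, and then resample the entries touching $\mathcal I$. The result is the model with the conditioned priors. Let $Z^L$ be its likelihood ratio. Let $Z^\circ$ be the likelihood ratio, given $\mathcal I$, of the untouched entries. It is the same in both models.

In either model, conditioning on $\mathcal I$ raises the expected log-likelihood by a mutual information, which is at most the entropy of $\mathcal I$. The entries touching $\mathcal I$ are controlled by (19). Applying (11) to these two steps gives
$$\mathbb E|\log Z-\log Z^\circ|+\mathbb E|\log Z^L-\log Z^\circ|\le\epsilon_Ld+4,$$
where $\epsilon_L\to0$ as $L\to\infty$.

The functions $\psi$ of the conditioned priors converge to the original ones. This follows by dominated convergence in $\mathbb E[\mathcal Z\log\mathcal Z]$, since $\mathcal Z^L\le2\mathcal Z$ for large $L$. By (5) the convergence is locally uniform, so the values $F_*$ converge too. Thus (18) holds under (P), which proves the first claim of Theorem 3.

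### C.4 The overlap

In (19), we have $r=\mathbb E[\theta\mid\mathcal G]\,S+O(1/d)$ in $L^2$. So $d\,r^2$ is uniformly integrable and $r\to0$ in probability. The function $(1+r)\log(1+r)-r$ lies in $[0,r^2]$ and is asymptotic to $r^2/2$ at zero. The mean gain from one entry of view $z$ is therefore
$$\frac{\gamma_z}{2n_z}\,\mathbb E\big[\mathbb E[w_i^zv_j^z\mid\mathcal G]^2\big]+o(1/d),\tag{20}$$
uniformly in $\mathcal G$. The main term increases with $\mathcal G$.

Revealing all entries one at a time gives $F_*\le\sum_z\gamma_zO_z/2+o(1)$. If zero is not a minimizer, then $F_*>0$, and the last claim of Theorem 3 follows.

Now modify view $z$ in one of two ways: erase each entry with probability $p$, or observe a conditionally independent second copy of it with probability $p$. The resulting channels satisfy (1), with $\gamma_z$ replaced by $(1-p)\gamma_z$ or $(1+p)\gamma_z$. So (18) applies to them. Restore the erased entries, or add the copies, one at a time. By (20),
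$$\frac{F_*(\gamma_z)-F_*((1-p)\gamma_z)}{p\gamma_z}\le\liminf\frac{O_z}2\le\limsup\frac{O_z}2\le\frac{F_*((1+p)\gamma_z)-F_*(\gamma_z)}{p\gamma_z}.$$

If the minimizing fixed point is unique, so is the maximizer in C.1. By Danskin's theorem, a uniquely attained maximum of a $C^1$ family over a compact set may be differentiated with the maximizer held fixed. Hence
$$\partial_{\gamma_z}F_*=(\partial_{\gamma_z}H_z)(M_v^z)=M_w^zM_v^z/2 .$$
Letting $p\to0$ gives $O_z\to M_w^zM_v^z$ and completes the proof of Theorem 3. ∎
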